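# A short proof of unique sparse decomposition of low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=AX$, where $A\in\mathbb R^{p\times r}$ has full column rank and $X\in\mathbb R^{r\times n}$ is Bernoulli–Gaussian with sparsity parameter $\theta$. Jin, Bing and Zhang showed that, after preconditioning, the nontrivial local solutions of an $\ell_4$ maximization problem on the sphere lie near signed columns of the polar factor of $A$. They also showed that second-order descent from a simple initial point finds such a solution. We give a short, self-contained proof. It consists of a deterministic lemma on quartic forms, one moment estimate, and a trace inequality for the preconditioner. It needs no partition of the sphere, no classification of critical points and no external concentration theorem. The conclusions are also somewhat stronger: every $\theta\in(0,1)$ is allowed, only the exact null space of $A^T$ is excluded, and $n\ge C(r+\log n)^3/(\theta(1-\theta)^2)$ samples suffice throughout.

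## I. Introduction

A low-rank matrix has many factorizations, and sparsity of one factor is a natural way to single one out. We consider the model

$$Y=AX,\tag{I.1}$$

in which $A\in\mathbb R^{p\times r}$ is deterministic of rank $r<\min\{n,p\}$ and $X\in\mathbb R^{r\times n}$ is random and sparse. Jin, Bing and Zhang [1] estimate a column of $A$ through

$$\max_q\ \|Y^Tq\|_4\qquad\text{s.t.}\quad\|q\|_2=1,\tag{I.2}$$

preconditioning $Y$ first if the columns of $A$ are not orthonormal. Their main result says that this nonconvex problem has no spurious local solution away from the null space of $A^T$. It is stated for orthonormal columns [1, Theorem III.4], for general $A$ [1, Theorem III.6], and for the output of a descent algorithm [1, Theorem IV.3].

This paper proves all three forms, and the population version [1, Theorem III.1], by one argument. It rests on three observations.

1. A critical point of (I.2) with nonzero value lies exactly in the column space of $A$. There the expected fourth power of the objective is an affine function of $\|A^Tq\|_4^4$, when $A$ has orthonormal columns.
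2. A single Hessian test shows that all coordinates of $A^Tq$ except the largest have squares at most half the Lagrange multiplier. The first-order equation then bounds all of them at once.
3. The value, gradient and Hessian of a quartic are evaluations of the same multilinear form, so one deviation bound controls them all. Preconditioning is an isometry composed with a small change of variables in this form.

Section II sets up the problem. Sections III and IV state the guarantees, and Section V concludes. Appendix A checks that the guarantees contain those of [1], and Appendix B gives all proofs.

**Notations.** We write $\mathbb S^{k-1}$ for the unit sphere of $\mathbb R^k$, $e_j$ for the standard basis vectors, and $x_1,\dots,x_n$ for the columns of $X$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For a $d$-linear form $G$, put

$$G(z)=G(z,\dots,z),\qquad \|G\|=\max_{\|u_1\|_2=\dots=\|u_d\|_2=1}|G(u_1,\dots,u_d)|.$$

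A *quartic form* is a homogeneous polynomial of degree four, identified with its symmetric 4-linear form. For a matrix $M$, let $(G\circ M)(z)=G(Mz)$ and

$$\operatorname{dist}(q,M)=\min_{j,\ s=\pm1}\|q-sMe_j\|_2 .$$

The symbol $\lesssim$ hides an absolute constant.

### A. Related work

**Dictionary learning.** The closest work is [1], which contains the only earlier proof of these theorems that we know of. It adapts the analysis of overcomplete dictionaries by Qu et al. [2]. The $\ell_4$ objective over the orthogonal group was studied by Zhai et al. [3], and its noiseless local maxima were classified by Boumal [4] and Jin [5].

**ICA and tensor decomposition.** It is classical that the local maxima of $\|z\|_4^4$ on the sphere are the vectors $\pm e_j$ [6], [7]. Testing the Hessian in the plane of two coordinates is also standard; see [8] and the saddle point case in [1], [2]. Whitening and measuring the error in tensor operator norm are familiar from [9], and [10] treats global maximizers under such errors. Kileel, Klock and Pereira [11] locate the second-order points of a related noisy objective. Lemma III.2 is an elementary statement of this kind.

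**Concentration.** Our moment estimate is a simple instance of the generating-function approach to moments of sums, as in Latała [12], followed by the usual net argument. Sharp bounds for sub-Gaussian moment tensors are given in [13].

**Polar factors.** Li [14] bounded the change of a polar factor under multiplicative perturbation, independently of the condition number. We prove the version we need by comparing a trace with a log-determinant. This device comes from transport proofs of Talagrand's inequality [15].

None of these results is used as a black box.

## II. Formulation and Assumptions

### A. Assumptions

**Assumption II.1.** $X_{ij}=B_{ij}Z_{ij}$, where the variables $B_{ij}\sim\mathrm{Ber}(\theta)$ and $Z_{ij}\sim\mathcal N(0,\sigma^2)$ are all independent, and $0<\theta<1$.

**Assumption II.2.** $\operatorname{rank}(A)=r$.

The normalization $\|A\|_{\rm op}=1$ of [1] is not needed. The objectives below depend on $X$ only through $X/\sigma$, so outside their definitions we take $\sigma=1$.

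### B. The objective for orthonormal columns

**Assumption II.3.** $A^TA=I_r$.

In this case the problem is

$$\min_{q\in\mathbb S^{p-1}}F(q)=-\frac1{12\theta\sigma^4n}\|Y^Tq\|_4^4 .\tag{II.1}$$

Define a matrix and two quartic forms on $\mathbb R^r$ by

$$S=\frac{XX^T}{\theta n},\qquad T(z)=\frac1{3\theta n}\sum_{i=1}^n\langle z,x_i\rangle^4,\qquad T_\theta(z)=(1-\theta)\|z\|_4^4+\theta\|z\|_2^4 .$$

Then $F=-\frac14\,T\circ A^T$. We also use the endpoint forms $T_0(z)=\|z\|_4^4$ and $T_1(z)=\|z\|_2^4$.

**Lemma II.4.** *Under Assumption II.1, $\mathbb ES=I_r$, $\mathbb ET=T_\theta$ and $\|T_\theta\|\le1$. Moreover, for unit vectors $u_1,\dots,u_d$, with $d\in\{2,4\}$, and integers $k\ge1$,*

$$\mathbb E\prod_{l=1}^d|\langle u_l,x_1\rangle|^k\le\theta\,(dk-1)!!\,.\tag{II.2}$$

The population problem is therefore

$$\min_{q\in\mathbb S^{p-1}}f(q)=-\tfrac14T_\theta(A^Tq).\tag{II.3}$$

### C. The objective for non-orthogonal columns

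Let $A=U_AD_AV_A^T$ be a thin singular value decomposition. The target is now the polar factor $\bar A=U_AV_A^T$. Following [1], set

$$D=\big[(YY^T)^+\big]^{1/2},\qquad\bar Y=DY,$$

where $+$ denotes the Moore–Penrose inverse, and solve

$$\min_{q\in\mathbb S^{p-1}}F_g(q)=-\frac{\theta n}{12}\|\bar Y^Tq\|_4^4 .\tag{II.4}$$

## III. Theoretical Guarantees

Each objective above is $-G/4$ for a quartic form $G$. For orthonormal vectors $q,v$,

$$G(q\cos t+v\sin t)=G(q)+4t\,G(q,q,q,v)+2t^2\big[3G(q,q,v,v)-G(q)\big]+O(t^3).$$

Thus the Riemannian gradient of $-G/4$ vanishes at $q$, and its Riemannian Hessian is positive semidefinite there, exactly when

$$\begin{aligned}G(q,q,q,u)&=G(q)\langle q,u\rangle&&\text{for all }u,\\ 3G(q,q,v,v)&\le G(q)&&\text{for all unit }v\perp q.\end{aligned}\tag{III.1}$$

We call a unit vector satisfying (III.1) a *second-order point* of $G$, or of the corresponding problem. Every local solution is a second-order point. All three objectives vanish on the null region

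$$R_0=\{q\in\mathbb S^{p-1}:A^Tq=0\}.$$

### A. Guarantees for semi-orthonormal $A$

**Theorem III.1 (Population case).** *Let Assumption II.3 hold and $0\le\theta<1$. Every second-order point of (II.3) outside $R_0$ is a signed column of $A$.*

This is the case $\eta=0$ of the next lemma, which contains all of our geometric analysis.

**Lemma III.2 (Landscape).** *Let $0\le\theta<1$, let $Q\in\mathbb R^{p\times r}$ have orthonormal columns, and let $P$ be a quartic form on $\mathbb R^r$ with*

$$\|P-T_\theta\|\le(1-\theta)\eta,\qquad 0\le\eta\le\frac1{10r}.$$

*Every second-order point $q$ of $P\circ Q^T$ with $Q^Tq\neq0$ satisfies $\operatorname{dist}(q,Q)\le4\eta$.*

For the finite sample results, let $m$ be the smallest even integer with $m\ge r+\log n$, and put

$$\delta=\sqrt{\frac m{\theta n}} .$$

They all use the same sample size condition, in which $C$ is a sufficiently large absolute constant:

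$$n\ge\frac{C\,m^3}{\theta(1-\theta)^2}.\tag{III.2}$$

**Theorem III.3 (Finite sample case).** *Let Assumptions II.1 and II.3 and condition (III.2) hold. With probability at least $1-2e^{-m}$, every second-order point $\bar q\notin R_0$ of (II.1) satisfies*

$$\operatorname{dist}(\bar q,A)\lesssim\frac1{1-\theta}\sqrt{\frac{r+\log n}{\theta n}} .$$

The only deviation bound needed, here and below, is the following.

**Lemma III.4 (Concentration).** *There is an absolute constant $K\ge1$ such that, under Assumption II.1 and $\theta n\ge m^3$, with probability at least $1-2e^{-m}$,*

$$\|S-I_r\|_{\rm op}\le K\delta,\qquad\|T-T_\theta\|\le K\delta .$$

### B. Guarantees for general full column rank $A$

The next statement is deterministic. It puts the preconditioned problem in the form required by Lemma III.2.

**Proposition III.5 (Preconditioning).** *Let Assumption II.2 hold. Suppose that $\|S-I_r\|_{\rm op}\le\tau$ and $\|T-T_\theta\|\le\tau$, with $\tau\le1/2$. Then there are a quartic form $P$ on $\mathbb R^r$ and a matrix $Q$, whose columns are an orthonormal basis of the column space of $A$, such that*

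$$F_g=-\tfrac14P\circ Q^T,\qquad\|P-T_\theta\|\le14\tau,\qquad\|Q-\bar A\|_F\le3\sqrt r\,\tau .$$

**Theorem III.6 (General case).** *Let Assumptions II.1 and II.2 and condition (III.2) hold. With probability at least $1-2e^{-m}$, every second-order point $\bar q\notin R_0$ of (II.4) satisfies*

$$\operatorname{dist}(\bar q,\bar A)\lesssim\Big(\frac1{1-\theta}+\sqrt r\Big)\sqrt{\frac{r+\log n}{\theta n}} .\tag{III.3}$$

In particular, a critical point outside $R_0$ that violates (III.3) has a direction of strictly negative curvature.

## IV. Initialization and Provable Recovery

Only the zero set of the objective has been excluded. A descent method therefore needs nothing more than a starting point with negative objective value. The point proposed in [1],

$$q^{(0)}=\frac{\bar Y\mathbf 1_n}{\|\bar Y\mathbf 1_n\|_2},$$

has this property.

**Theorem IV.1.** *Let Assumptions II.1 and II.2 and condition (III.2) hold. With probability at least $1-2e^{-m}$, the point $q^{(0)}$ is well defined, and (III.3) holds for every second-order point $\bar q$ of (II.4) with $F_g(\bar q)\le F_g(q^{(0)})$. In particular, it holds for any local solution reached from $q^{(0)}$ by a second-order descent algorithm.*

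## V. Conclusion and Future Work

The recovery theorems of [1] follow from the stability of the second-order points of $\|z\|_4^4$ under a small quartic perturbation. Sampling and preconditioning both produce such a perturbation, and the first-order condition removes the ambient dimension $p$.

Like those of [1], our guarantees concern one column. We have not analyzed the accumulation of errors under deflation. It would also be interesting to know whether the factor $\sqrt r$ in (III.3) can be removed uniformly over $A$. It enters only through the Frobenius norm in Proposition III.5.

## Appendix A. Technical comparison with [1]

**Strength of the statements.** Theorem III.1 contains [1, Theorem III.1], which assumes $\theta\le1/6$. The three finite sample theorems of [1] assume $\theta\le1/9$ and the following lower bounds on $n$, up to a large constant. Here $0<c_\star<1$.

| Result in [1] | Lower bound on $n$ | Implied by |
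|---|---|---|
| Theorem III.4 | $\frac{r\log n}{\theta c_\star}\max\big\{\frac{r^2}{c_\star},\log^2n\big\}$ | Theorem III.3 |
| Theorem III.6 | $\frac r{\theta c_\star}\max\big\{\log^3n,\frac{\log n}{c_\star\theta^{3/2}},\frac{\log^2n}{c_\star\theta},\frac r{c_\star\sqrt\theta},\frac{r^2\log n}{c_\star}\big\}$ | Theorem III.6 |
| Theorem IV.3 | $\frac{r^2}\theta\max\big\{\log^3n,\frac{r\log n}{\theta^{3/2}},\frac{r\log^2n}\theta,\frac{r^2}{\sqrt\theta},r^3\log n\big\}$ | Theorem IV.1 |

The implications follow from four comparisons, which use $n\ge2$ and $m\le3(r+\log n)$.

- *Sample size.* Each bound in the table is at least $\theta^{-1}\max\{r^3\log n,\log^3n\}\gtrsim m^3/\theta$. Each condition therefore implies (III.2).
- *Error.* Each error bound in [1] is a sum of nonnegative terms, one of which is $\sqrt{r^2\log n/(\theta n)}$. Since $r+\log n\lesssim r\log n$, this term alone dominates our bounds when $\theta\le1/9$.
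- *Probability.* Our failure probability is at most $2e^{-m}\le2/n$, which is of the form $cn^{-c'}$ allowed in [1].
- *Excluded set.* The regions $\{\|A^Tq\|_\infty^2\le c_\star\}$ and $\{\|\bar A^Tq\|_\infty^2\le c_\star\}$ excluded in [1] contain $R_0$.

**Structure of the proofs.** The proof in [1] divides the sphere into three regions and sorts critical points into three cases by the roots of a cubic. It does so once for the population and once for the sample. It then establishes six uniform deviation bounds, based on a concentration theorem from [2], and two lemmas that keep the iterates away from an enlarged null region. These are replaced here by Lemma III.2, Lemma III.4 and Proposition III.5. We do not reprove the intermediate curvature estimates of [1], since the theorems do not require them.

**The preconditioner.** The proof of [1, Proposition III.5] reads off the distance of a matrix from the identity from its singular values. That matrix need not be symmetric, and singular values do not detect a rotation, so an additional argument is needed at that step. We do not use that proposition. The bound on $\|Q-\bar A\|_F$ below controls the rotation, for every condition number of $A$.

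## Appendix B. Main proofs

### A. Proof of Lemma II.4

Fix a unit vector $u$. Given $B$, the variable $\langle u,x_1\rangle$ is centered Gaussian with variance $s=\sum_jB_{j1}u_j^2\in[0,1]$. We have

$$\mathbb Es=\theta,\qquad\mathbb Es^2=\theta(1-\theta)\|u\|_4^4+\theta^2=\theta\,T_\theta(u),$$

and

$$\mathbb E\langle u,x_1\rangle^{2k}=(2k-1)!!\ \mathbb Es^k\le\theta\,(2k-1)!!\,.$$

The cases $k=1,2$ of the equality give $\mathbb ES=I_r$ and $\mathbb ET=T_\theta$. The inequality and Hölder's inequality give (II.2). Finally, $T_\theta(u_1,\dots,u_4)=(3\theta)^{-1}\mathbb E\prod_l\langle u_l,x_1\rangle$, so (II.2) with $d=4$ and $k=1$ gives $\|T_\theta\|\le1$. ∎

### B. Proof of Lemma III.2

**Reduction to the column space.** Let $z=Q^Tq\ne0$. Since $\|z\|_4^4\ge\|z\|_2^4/r$, we have $P(z)\ge(1/r-\eta)\|z\|_2^4>0$. Apply the first condition of (III.1) to $G=P\circ Q^T$ with $u=q-Qz$. As $Q^Tu=0$, it reads $0=P(z)\|u\|_2^2$. Hence

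$$q=Qz,\qquad\|z\|_2=1 .$$

Restricting (III.1) to the column space of $Q$ shows that $z$ is a second-order point of $P$. If $r=1$ then $z=\pm1$ and we are done, so let $r\ge2$.

Write $P=(1-\theta)(T_0+E)+\theta T_1$, where $\|E\|\le\eta$. The conditions (III.1) are linear in the form. The form $T_1$ is constant on the sphere, so it satisfies both with equality. Thus $z$ is a second-order point of $T_0+E$. With $\lambda=\|z\|_4^4+E(z)$, this gives

$$(\lambda-z_j^2)\,z_j=E(z,z,z,e_j)\quad\text{for all }j,\tag{B.1}$$

$$3\sum_jz_j^2v_j^2\le\lambda+3\eta\quad\text{for all unit }v\perp z.\tag{B.2}$$

Note that $\lambda\ge1/r-\eta$, so $\lambda>0$ and $\lambda\ge9\eta$.

**One Hessian test.** Relabel the coordinates so that $z_1^2\ge z_2^2\ge\dots\ge z_r^2$. The span of $e_1,e_2$ contains a unit vector $v\perp z$. For this $v$ the left side of (B.2) is at least $3z_2^2$. Therefore

$$z_j^2\le\lambda/3+\eta\le\lambda/2\qquad\text{for all }j\ge2 .$$

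The vector formed by the right sides of (B.1) has Euclidean norm at most $\eta$. So $w=(z_2,\dots,z_r)$ satisfies

$$\|w\|_2\le2\eta/\lambda .\tag{B.3}$$

**Conclusion.** By (B.3), $\|w\|_2\le2/9$. Hence $\lambda\ge z_1^4-\eta\ge(77/81)^2-1/10>4/5$. Using (B.3) again gives $\|w\|_2\le5\eta/2$. Finally,

$$\operatorname{dist}(q,Q)^2\le2(1-|z_1|)\le2(1-z_1^2)=2\|w\|_2^2\le16\eta^2 .\qquad∎$$

### C. Proof of Lemma III.4

**Fixed directions.** Fix $d\in\{2,4\}$ and unit vectors $u_1,\dots,u_d$. Put

$$\xi_i=\prod_{l=1}^d\langle u_l,x_i\rangle-\mathbb E\prod_{l=1}^d\langle u_l,x_i\rangle,\qquad\Delta_d(u_1,\dots,u_d)=\frac1{\theta n}\sum_{i=1}^n\xi_i .$$

By Lemma II.4, $\Delta_2$ is the bilinear form of $S-I_r$, and $\Delta_4=3(T-T_\theta)$. Centering increases a $k$th absolute moment by a factor of at most $2^k$. So (II.2) and $k^k\le e^kk!$ give

$$\mathbb E|\xi_i|^k\le2^k\theta\,(4k)^{2k}\le\theta\,k!\,(100k)^k .$$

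Expand the $m$th power of $\sum_i\xi_i$ and use independence. Terms with an exponent equal to one vanish, so for every $t>0$,

$$\frac{t^m}{m!}\,\mathbb E\Big(\sum_i\xi_i\Big)^m=\sum_{k_1+\dots+k_n=m}\ \prod_{i=1}^n\frac{t^{k_i}\,\mathbb E\xi_i^{k_i}}{k_i!}\le\Big(1+\theta\sum_{k=2}^m(100kt)^k\Big)^n .\tag{B.4}$$

Take $t=\delta/1000$. The hypothesis $\theta n\ge m^3$ says that $m\delta\le1$, so

$$\sum_{k=2}^m(k\delta/10)^k\le\delta^2\sum_{k\ge2}k^210^{-k}\le\delta^2 .$$

The right side of (B.4) is thus at most $e^{\theta n\delta^2}=e^m$. Using $m!\le m^m$ and $m=\theta n\delta^2$, we obtain

$$\mathbb E\,\Delta_d(u_1,\dots,u_d)^m\le\Big(\frac{em}{t\,\theta n}\Big)^m=(1000e\,\delta)^m .$$

Let $K=2000e^2\cdot17^4$. Since $m$ is even, Markov's inequality gives

$$\mathbb P\big\{|\Delta_d(u_1,\dots,u_d)|>K\delta/2\big\}\le17^{-4m}e^{-m}.\tag{B.5}$$

**All directions.** Let $\mathcal M$ be a maximal $1/8$-separated subset of $\mathbb S^{r-1}$. Every unit vector is within $1/8$ of $\mathcal M$, and comparing volumes gives $|\mathcal M|\le17^r$. Replacing the arguments of $\Delta_d$ by nearest points of $\mathcal M$, one at a time, yields

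$$\|\Delta_d\|\le\max_{\mathcal M^d}|\Delta_d|+\tfrac d8\|\Delta_d\|,\qquad\text{so}\qquad\|\Delta_d\|\le2\max_{\mathcal M^d}|\Delta_d| .$$

Since $|\mathcal M|^d\le17^{4m}$, a union bound in (B.5) gives $\mathbb P\{\|\Delta_d\|>K\delta\}\le e^{-m}$. Adding the failure probabilities for $d=2$ and $d=4$ proves the lemma. ∎

### D. Proof of Proposition III.5

**The form $P$.** Let $L=S^{-1/2}$. Its eigenvalues $\rho_1,\dots,\rho_r$ lie between $(1+\tau)^{-1/2}$ and $(1-\tau)^{-1/2}$. As $\tau\le1/2$, this gives $\|L-I_r\|_{\rm op}\le\tau$.

The matrix $M=\sqrt{\theta n}\,AS^{1/2}$ has full column rank, has the same column space as $A$, and satisfies $MM^T=YY^T$. If $M=U\Sigma V^T$ is its thin singular value decomposition, then $D=U\Sigma^{-1}U^T$. Set $Q=DM=UV^T$. Its columns are an orthonormal basis of the column space of $A$, and

$$QL=\sqrt{\theta n}\,DA,\qquad\bar Y=\frac{QLX}{\sqrt{\theta n}} .\tag{B.6}$$

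Hence $F_g=-\frac14P\circ Q^T$ with $P=T\circ L$. Expand $L=I_r+(L-I_r)$ in each of the four arguments of $T$, and use $\|T\|\le1+\tau$. This gives

$$\|P-T_\theta\|\le\big((1+\tau)^4-1\big)(1+\tau)+\tau=(1+\tau)^5-1\le14\tau .$$

**The matrix $Q$.** Write $A=\bar AH$ with $H=V_AD_AV_A^T$. By (B.6),

$$W:=\bar A^TQL=\sqrt{\theta n}\,(\bar A^TD\bar A)\,H .$$

Both $\bar A^TD\bar A$ and $H$ are symmetric positive definite. So $H^{1/2}WH^{-1/2}$ is symmetric positive definite, and the eigenvalues of $W$ are real and positive.

Since $Q$ and $\bar A$ have the same column space, $QL=\bar AW$. It follows that $W^TW=L^2$, and so $\det W=\det L$. Applying $x\ge1+\log x$ to the eigenvalues of $W$ gives $\operatorname{tr}W\ge r+\log\det L$. Therefore

$$\|QL-\bar A\|_F^2=\operatorname{tr}L^2-2\operatorname{tr}W+r\le\sum_{j=1}^r\big(\rho_j^2-1-2\log\rho_j\big)\le3\sum_{j=1}^r(\rho_j-1)^2 .$$

The last step uses $\log\rho\ge(\rho-1)-(\rho-1)^2$ for $\rho\ge1/2$. We conclude that

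$$\|Q-\bar A\|_F\le\|Q(I_r-L)\|_F+\|QL-\bar A\|_F\le(1+\sqrt3)\,\|L-I_r\|_F\le3\sqrt r\,\tau .\qquad∎$$

### E. Proofs of the theorems

**Theorem III.1.** Apply Lemma III.2 with $P=T_\theta$, $Q=A$ and $\eta=0$. ∎

For the remaining theorems, take $C\ge(140K)^2$ in (III.2), and set

$$\tau=K\delta,\qquad\eta=\frac{14\tau}{1-\theta}.$$

Then $\theta n\ge m^3$, $\eta\le1/(10m)\le1/(10r)$ and $\tau\le1/2$. We work on the event of Lemma III.4, which has probability at least $1-2e^{-m}$.

**Theorem III.3.** Lemma III.2 with $P=T$ and $Q=A$ gives $\operatorname{dist}(\bar q,A)\le4\eta\lesssim\delta/(1-\theta)$. ∎

**Theorem III.6.** Take $P$ and $Q$ from Proposition III.5. If $\bar q\notin R_0$ then $Q^T\bar q\ne0$, so Lemma III.2 gives

$$\operatorname{dist}(\bar q,\bar A)\le\operatorname{dist}(\bar q,Q)+\|Q-\bar A\|_F\le4\eta+3\sqrt r\,\tau .$$

This is (III.3). ∎

**Theorem IV.1.** On our event $S$ is invertible, so $B\neq0$. Given any nonzero $B$, some coordinate of $X\mathbf 1_n$ is a nondegenerate Gaussian. After discarding a null set we therefore have $X\mathbf 1_n\ne0$, and then $\bar Y\mathbf 1_n\ne0$ by (B.6). So $q^{(0)}$ is well defined, and

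$$\langle\bar Y^Tq^{(0)},\mathbf 1_n\rangle=\|\bar Y\mathbf 1_n\|_2>0 .$$

Thus $F_g(\bar q)\le F_g(q^{(0)})<0$, which forces $\bar q\notin R_0$. The bound just proved for Theorem III.6 applies to $\bar q$. ∎
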